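\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\stm}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Forgetting is enough: why the tree-like mean field holds at most times in sparse random networks of neurons with fading memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mean-field theories of sparse neuronal networks treat the spike trains that reach a neuron as independent. The absence of short loops justifies this only for times of order $\log N$ and for initial states unrelated to the wiring, yet the theories are used for stationary states. Here we remove both restrictions for neurons with memory. We consider quenched random directed networks with fixed in-degree, made of discrete-time neurons with finitely many output values. We assume only that a single neuron forgets its initial state, uniformly in its input, at a rate $t^{-1-\alpha}$ with $\alpha>0$. This covers stochastic leaky integrate-and-fire neurons with reset, refractory period and a Lipschitz firing function below one, at any excitatory and inhibitory weights. We prove that for large $N$, from every initial state and at all but a small fraction of the times in any long window, however late, the empirical law of a neuron and its inputs is close to a solution of the tree-like mean-field equation for spike trains. The proof rests on a new entropy inequality for random graphs. As an application, for refractory neurons with the rational firing function, no leak and a weak external drive, we prove that the critical line does not depend on the inhibitory weight, and we obtain the exact critical amplitude.
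\end{abstract}

\maketitle

The absorbing phase transition (AT) is the standard setting for the idea that neuronal networks work near criticality~\cite{KC}. Once inhibition is present, the phase diagram depends strongly on the topology. Sparse networks show ceaseless activity~\cite{Larremore} and a low-activity phase~\cite{Buendia} that complete graphs lack. Menesse and Kinouchi~\cite{MK} studied this difference for stochastic integrate-and-fire neurons. From a tree-like mean field (MF) and from simulations, they concluded that the inhibitory weight does not control the AT of a sparse network.

Their calculation assumes that the neighbors of a neuron are independent in the stationary state. The same assumption underlies the theory of Brunel~\cite{Brunel} and the self-consistent theories of spike-train statistics~\cite{Dummer}. When the units have memory, it leads to an equation for the law of a whole trajectory, known as the dynamic cavity equation~\cite{Neri,Metz}. The usual justification is that the ancestors of a neuron form a tree~\cite{DGZ}, and local weak convergence makes this rigorous on bounded time intervals~\cite{LRW}. But after a time of order $\log N$ the neighbors share their ancestors, and the state of the network has become correlated with the wiring. The argument therefore says nothing about stationary states.

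Less is known at long times. Chatterjee and Durrett~\cite{CD} and Mountford and Valesin~\cite{MV} proved that the threshold contact process on these graphs keeps its MF density for an exponentially long time. Their units are purely excitatory and have no memory, and the proofs use duality, which inhibition destroys. Marcus \textit{et al.}~\cite{Marcus} relate the moments of the number of fixed points of a Boolean network to the MF map. We know of no result that justifies the independence of spike trains at long times for sparse integrate-and-fire networks at general coupling. Here we give one, under a condition on the single neuron only.

We consider $N$ neurons, divided into finitely many populations $c$ whose fractions $N_c/N$ tend to $w_c>0$. Each neuron $v$ has $K$ inputs $G_v=(u_1(v),\dots,u_K(v))$, with $K$ fixed. Input $i$ is drawn uniformly from a pool $\cN_i$, which is a union of populations. All draws are independent, and the graph $G$ is then frozen. The network of Ref.~\cite{MK} has $K_E$ excitatory and $K_I$ inhibitory pools. Loops of length one and repeated inputs may be forbidden, since this is conditioning on an event whose probability stays positive.

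Neuron $v$ has an internal state $s_v[t]$ in a standard Borel space. The state determines an output $X_v[t]$ in a finite set $A$, and evolves by a measurable rule
\begin{equation}\label{eq:neuron}
s_v[t+1]=\psi_{c(v)}\big(s_v[t],\,Y_v[t],\,\xi_v[t]\big),\qquad Y_v=(X_{u_1(v)},\dots,X_{u_K(v)}),
\end{equation}
where the $\xi_v[t]$ are independent and uniform on $[0,1]$. We say that the neurons \emph{forget} if there are $C,\alpha>0$ with the following property. Two copies of a neuron, started from any two states and given the same noise and the same arbitrary fixed input sequence, satisfy
\begin{equation}\label{eq:forget}
\Prob\big(X[t]\neq X'[t]\big)\le\varepsilon_t=Ct^{-1-\alpha},\qquad t\ge1 .
\end{equation}
This says nothing about the network, which may be multistable, oscillatory or chaotic.

The main example is the Gerstner-Galves-L\"ocherbach (GGL) neuron~\cite{Gerstner,GL,MK}. If $m_E[t]$ and $m_I[t]$ count its active excitatory and inhibitory inputs, then
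\begin{equation}\label{eq:GGL}
V[t+1]=\Big(\mu V[t]+I_0+\frac{Jm_E[t]-Wm_I[t]}{K}\Big)\big(1-X[t]\big),\qquad
X[t+1]=\mathbf 1\big\{\xi[t]<\Phi(V[t+1])\big\}.
\end{equation}
A spike resets the potential, and $\Phi(0)=0$ gives a refractory step. For $0\le\mu<1$ we take the potentials in a compact invariant interval. If $\Phi$ is Lipschitz and below one there, the neuron forgets for all $J$ and $W$ (Supplemental Material II.A). Any rule that reads only a bounded stretch of its input and noise also forgets, for example that of Larremore \textit{et al.}~\cite{Larremore}.

A neuron that forgets has a well-defined response to a two-sided input $y=(y_1,\dots,y_K)$, $y_i\in A^{\mathbb Z}$. Start it at time $-r$ in a fixed reference state. By Eq.~\eqref{eq:forget} and the Borel-Cantelli lemma, each output is almost surely constant for large $r$. Let $\Psi_c(y,dx)$ be the law of the limiting train.

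Given labels $z_v$ on the neurons, the \emph{star} at $v$ is $(c(v),z_v,z_{G_v})$. The \emph{empirical star law} is the law of the star at a uniformly chosen neuron. For any law $L$ of a star $(c,x,y)$, let $L^i$ be the law of $x$ given that the population $c$ lies in the pool $\cN_i$. The tree-like MF equation for two-sided spike trains is
\begin{equation}\label{eq:MF}
L(c,dx,dy)=w_c\,L^1(dy_1)\cdots L^K(dy_K)\,\Psi_c(y,dx).
\end{equation}
In words, the inputs are independent typical trains of their pools, and the neuron responds to them with independent noise. Solutions exist by the Schauder theorem. They need not be stationary, so collective oscillations are included.

Take now as labels the pieces $X_v[t],\dots,X_v[t+\ell-1]$. Let $\Delta_\ell[t]$ be the total variation distance from their empirical star law to the set of restrictions to $[0,\ell)$ of solutions of Eq.~\eqref{eq:MF}. Our main result is the following.

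\stm{Theorem 1}{Suppose that the neurons forget. For every $\epsilon>0$ and $\ell\ge1$ there are $T$ and $\kappa>0$ such that, with probability tending to one as $N\to\infty$, the graph has the following property. For every initial state and every $t_0\ge0$,
\begin{equation}\label{eq:main}
\Prob\Bigg(\frac1T\sum_{t=t_0}^{t_0+T-1}\Delta_\ell[t]>\epsilon\Bigg)\le e^{-\kappa N},
\end{equation}
where $\Prob$ refers to the noise. In particular, $\E\Delta_\ell\le\epsilon+e^{-\kappa N}$ in every stationary distribution of the network.}

The length $T$ does not depend on $N$, and both the initial state and $t_0$ may be chosen with knowledge of the graph. By a union bound, all windows up to time $e^{\kappa N/2}$ are controlled together, so metastable states are covered too. Some hypothesis on the memory is needed. Suppose that each neuron keeps its initial output forever, and set $X_v=1$ exactly when $v$ has an outgoing link. Then every input is active at all times, while a positive fraction of each pool is silent.

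To see why the theorem holds, measure the failure of independence by the relative entropy
\begin{equation}
\cD(L)=D\big(L_{c,y}\,\big\|\,L_c\otimes L^1\otimes\cdots\otimes L^K\big),
\end{equation}
where subscripts denote marginals. A counting argument shows that $\cD$ of the trains on $[0,n]$ stays bounded as $n$ grows. A dependence that lasts must then be carried by slow variables, such as the rates, phases and autocorrelations of individual neurons. Memory is what makes these hard to exclude. The firing rate of a neuron depends on the temporal correlations of its inputs, these depend on longer correlations one step upstream, and no finite set of variables closes.

We handle this with an inequality in which no constant depends on the number of variables. Let $\cN=\cN_1\times\cdots\times\cN_K$, and write $H$ and $I$ for entropy and mutual information. Call a star law $\Lambda$ with labels in $A^{\mathbb N}$ \emph{realizable} if, along some sequence $N\to\infty$, there are random graphs with $H(G)=N\log|\cN|-o(N)$ and random labels whose empirical star law tends weakly to $\Lambda$ in probability. The labels may depend on the graph in any way.

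\stm{Theorem 2}{Let $Z=(c,z_0,\dots,z_K)$ have a realizable law, and let $\pi_z$ be a measurable family of laws on a finite set. Let $a_0$ and $a=(a_1,\dots,a_K)$ be random variables such that, given $Z$, each $a_i$, $0\le i\le K$, has law $\pi_{z_i}$, and $a_1,\dots,a_K$ are independent. Then the law $L$ of $(c,a_0,a)$ satisfies
\begin{equation}\label{eq:ineq}
\cD(L)\le I(a_0;Z\,|\,c,a).
\end{equation}}

When $a_0$ is also conditionally independent of $a$, Eq.~\eqref{eq:ineq} is a directed form of the first-moment inequality of Bowen~\cite{Bowen} and of Backhausz and Szegedy~\cite{BS}. The new point is that $a_0$ may be coupled to $a$ in any way. To realize such a coupling at all neurons at once, one must solve a fixed-point problem on a graph with loops. We do this by quiet planting~\cite{AC,KZ}, one block of neurons at a time, with the pinning lemma~\cite{Montanari,CKPZ}. A related second-moment criterion for realizing local statistics is given in Ref.~\cite{BBS}.

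We apply Eq.~\eqref{eq:ineq} with $a$ a long sample of the input trains, drawn according to their slow variables, and $a_0$ the response to that sample. A long sample reveals the slow variables, so the right side tends to zero with its length. The left side can only grow, and so it vanishes. The complete derivation is in Supplemental Material I.

We can now return to the AT. Take Eq.~\eqref{eq:GGL} with $\mu=0$, $K_E\ge2$, $J>0$ and the rational firing function $\Phi(V)=f(\Gamma V_+)$, where $f(x)=x/(1+x)$ and $\Gamma>0$. Put
\[
\gamma=\Gamma J/K,\qquad \eta=f(\gamma),\qquad R=K_E\eta,\qquad g=W/J\ge0 .
\]
A weak drive $I_0>0$ gives a spontaneous firing probability $h=\Phi(I_0)$. The quenched network then has a unique stationary distribution, with mean activity $\rho^*$.

\stm{Theorem 3}{For this model, each of the following holds with probability tending to one as $N\to\infty$ at fixed parameters.

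(i) If $R<1$, then $\rho^*\le2h/(1-R)$.

(ii) If $R>1$ and $0<h\le h_0$, then $\rho^*\ge\rho_{\min}$, where $h_0,\rho_{\min}>0$ depend only on $K_E,K_I,\gamma$.

(iii) If $\zeta=R-1>0$ is small enough and $0<h\le\zeta^3$, then
\begin{equation}\label{eq:amp}
\rho^*=\frac{\zeta}{b}+O(\zeta^2),\qquad
b=(K_E-1)\left[\frac1{K_E+1}+\frac1{K_E}+\frac{K_I\,\hat g}{K_E-\hat g}\right],\qquad \hat g=\min(g,1),
\end{equation}
with constants that depend only on $K_E$ and $K_I$.}

Thus, taking $N\to\infty$ and then $h\to0$, the critical line is $\Gamma J=K/(K_E-1)$ for every $g$, and the exponent is $\beta=1$. The amplitude depends on $g$ only for $g<1$. All of this was predicted in Ref.~\cite{MK}. The value of the amplitude, however, needs the spike-train equation. The one-time equation of Ref.~\cite{MK} also takes a neuron to be independent of its neighbors, and its exact expansion gives $b+1/K_E$ in place of $b$. The reason is that the neighbor that has just made a neuron fire is itself refractory.

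In conclusion, for neurons that forget, the independence of inputs in a sparse random network needs neither weak coupling nor monotonicity, and it persists long after the network has stopped looking like a tree. The result has limits. It controls most times, gives no explicit bound on $T$, and does not say which solution of Eq.~\eqref{eq:MF} is selected when there are several. It does not cover continuous time, a positive density of reciprocal links, or $K$ growing with $N$. Within these limits, any bound on local statistics that holds for all solutions of the MF equation also holds, as $N\to\infty$, for the stationary states of the quenched network.

\bigskip
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{Analytical calculations}

We write $\|\cdot\|$ for the total variation norm. A \emph{coloring} is a random map from $[N]$ to a finite set that does not depend on $N$. For quantities indexed by neurons, $f_v\approx f'_v$ means $\sum_v\E\|f_v-f'_v\|=o(N)$. A \emph{wiring} of $U\subseteq[N]$ is a random element $G$ of $\cN^U$, and its deficiency is $\df(G)=|U|\log|\cN|-H(G)$. The sets $U$ and $B$ below are deterministic, and are either empty or of size at least a constant times $N$.

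Besides textbook facts, we use two published results.
\begin{itemize}
\item Marton's inequality~\cite{Marton}. If $P$ is a product law on $n$ coordinates, any law $P'$ can be coupled to $P$ so that the expected number of differing coordinates is at most $\sqrt{nD(P'\|P)}$.
\item Witsenhausen's theorem~\cite{Wits}. The maximal correlation of a pair $(a,a')$ is the supremum of $\E f(a)f'(a')$ over centered $f,f'$ with variance at most one. For independent pairs $(a_i,a_i')$, the maximal correlation of the two vectors is the largest of those of the pairs.
\end{itemize}

\subsection{Counting and pinning}

The first lemma is the usual first-moment bound~\cite{Bowen,BS}.

\stm{Lemma 1}{Let $G$ be a wiring of $U$ and $\sigma$ a coloring. Let $\hat\sigma_c$ and $\hat\sigma^i$ be the empirical color laws on population $c$ and on pool $\cN_i$. Let $\hat L$ be the empirical law of $(c,a_0,a)=(c(v),\sigma_v,\sigma_{G_v})$ over $v\in U$. Then
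\begin{equation}\label{eq:count}
H(\sigma|G)\le\E\Big[\sum_cN_cH(\hat\sigma_c)-|U|\,D\big(\hat L\,\big\|\,\hat L_{c,a_0}\otimes\hat\sigma^1\otimes\cdots\otimes\hat\sigma^K\big)\Big]+\df(G)+O(\log N).
\end{equation}
For $U=[N]$ the bracket equals $N[H_{\hat L}(a_0|c,a)-\cD(\hat L)]$.}

\textit{Proof.} The empirical laws take polynomially many values. Given these values, there are at most $\exp\sum_cN_cH(\hat\sigma_c)$ colorings. For a fixed coloring and a uniform wiring, the $\sigma_{G_v}$ are independent with law $\bigotimes_i\hat\sigma^i$. By the method of types, the fraction of wirings that produce $\hat L$ is at most $e^{-|U|D}$, with $D$ as in Eq.~\eqref{eq:count}. This bounds $H(\sigma,G)$, and we subtract $H(G)$. For $U=[N]$, the first sum is $NH_{\hat L}(a_0|c)$ and $D=I_{\hat L}(a_0;a|c)+\cD(\hat L)$.\done

Let $\cF$ be a random variable with finitely many values. Write $p_{u_1,\dots,u_k}$ for the law of $(\sigma_{u_1},\dots,\sigma_{u_k})$ given $\cF$. We call $\sigma$ \emph{pure} given $\cF$ if, for each fixed $k$ and independent uniform $u_1,\dots,u_k$,
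\[
\E\|p_{u_1,\dots,u_k}-p_{u_1}\otimes\cdots\otimes p_{u_k}\|\to0 .
\]
A random law $P$ on $[N]^k$ is \emph{spread} if $\E D(P\|\unif)=O(1)$. Part (c) below is the pinning lemma~\cite{Montanari,CKPZ}.

\stm{Lemma 2}{(a) If $P$ is spread and $e:[N]^k\to[0,1]$ is random with $\E\int e\,d\,\unif\to0$, then $\E\int e\,dP\to0$.

(b) If $G$ is a wiring of $U$ with $\df(G)=O(N)$, then $|U|^{-1}\sum_{v\in U}\delta_{u_i(v)}$ is spread for each $i$.

(c) For any $n_N\to\infty$, there is a set of at most $n_N$ neurons such that $\sigma$ is pure given $\cF$ and the colors on this set.

(d) Let $\sigma$ be pure given $\cF$, and let $n_N\to\infty$ slowly enough. For every random variable $\cF'$ with $H(\cF')=O(n_N)$, we have $\law(\sigma_v|\cF,\cF')\approx p_v$.

(e) Let $\sigma$ be pure given $\cF$. Let the laws $P_v$ on $\cN$ and the uniformly bounded functions $f_{v,u}$ be determined by $\cF$, with $\sum_{v\in B}\E D(P_v\|\unif)=O(N)$. Then, on $B$,
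\[
\sum_uP_v(u)f_{v,u}(\sigma_u)\approx\sum_uP_v(u)\int f_{v,u}\,d(p_{u_1}\otimes\cdots\otimes p_{u_K}).
\]}

\textit{Proof.} (a) For $\theta>0$ we have $\theta\int e\,dP\le D(P\|\unif)+\log\int\exp(\theta e)\,d\,\unif$. Take expectations, let $N\to\infty$, and then let $\theta\to\infty$.

(b) This empirical law $P$ has at most $4^N$ values. Given $P$, the $i$th inputs have at most $e^{|U|H(P)}$ values. Hence $|U|\log|\cN_i|-\df(G)\le N\log4+|U|\,\E H(P)$.

(c) Take independent uniform neurons $v_1,v_2,\dots$, and let $h_j$ be the average of $H(\sigma_{v_{j+1}}|\cF,\sigma_{v_1},\dots,\sigma_{v_j})$. The sequence $h_j$ is bounded and nonincreasing. Given $\cF$ and the first $j$ colors, the law of the next $k$ colors has mean relative entropy $\sum_{l<k}(h_j-h_{j+l})$ with respect to the product of its marginals. The average of this over $j<n_N$ is $O(k^2/n_N)$. Take $k=\lfloor n_N^{1/3}\rfloor$, fix $j$ and $v_1,\dots,v_j$ that do no worse than the average, and use Pinsker's inequality.

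(d) For any $v_1,\dots,v_k$,
\[
\sum_{l\le k}I(\sigma_{v_l};\cF'|\cF)\le H(\cF')+\Big[\sum_{l\le k}H(\sigma_{v_l}|\cF)-H(\sigma_{v_1},\dots,\sigma_{v_k}|\cF)\Big].
\]
By purity, the average of the bracket tends to zero for fixed $k$, and hence for some $k_N\to\infty$. Take $n_N\le\sqrt{k_N}$, divide by $k_N$, and use Pinsker's inequality.

(e) Given $\cF$, the second moment of the difference is at most a constant times
\[
\sum_{u,u'}P_v(u)P_v(u')\Big\|p_{u,u'}-\bigotimes_ip_{u_i}\otimes\bigotimes_ip_{u'_i}\Big\| .
\]
The law $|B|^{-1}\sum_vP_v\otimes P_v$ is spread by convexity, so (a) applies.\done

\subsection{A chain rule for graphs with loops}

On an acyclic graph, the entropy of a coloring is at most the cost of predicting each color from its inputs. The next lemma shows that the same holds on any wiring of deficiency $O(N)$, and identifies the case of equality. Bethe formulas for the pure states of Gibbs measures on random factor graphs appear in Ref.~\cite{CP}. Here the coloring is arbitrary.

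\stm{Lemma 3}{Let $G$ be a wiring of $U$, determined by $\cF$, with $\df(G)=O(N)$. Let $Q_v(a_0|a)$ be probability kernels determined by $\cF$ and bounded below by a positive constant. For $v\notin U$ the list of inputs is empty, so that $Q_v$ is a law. Put $\cE=\sum_v\E[-\log Q_v(\sigma_v|\sigma_{G_v})]$. Then
\[
H(\sigma|\cF)\le\cE+o(N).
\]
If moreover $\sigma$ is pure given $\cF$ and $H(\sigma|\cF)\ge\cE-o(N)$, then
\begin{equation}\label{eq:forward}
p_{v,G_v}(a_0,a)\approx Q_v(a_0|a)\prod_ip_{u_i(v)}(a_i).
\end{equation}}

\textit{Proof.} Pinning $\sqrt N$ colors changes the entropy by $o(N)$, so we may assume that $\sigma$ is pure. Let $\Sigma$ consist of $k$ copies of $\sigma$ that are independent given $\cF$. It is also pure, and $kH(\sigma|\cF)\le H(\Sigma|G)$. Let $\hat\Sigma$ be its empirical color law. Let $\hat M$ be the empirical law of $(\Sigma_v,\Sigma_{G_v})$ over $U$, with marginals $\hat M_0,\dots,\hat M_K$.

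In Eq.~\eqref{eq:count}, dropping $c$ can only lower the relative entropy. So can replacing the reference product by the product of the marginals. Therefore
\begin{equation}\label{eq:replica}
kH(\sigma|\cF)\le\E\Big[NH(\hat\Sigma)+|U|\Big(H(\hat M)-\sum_{i=0}^KH(\hat M_i)\Big)\Big]+\df(G)+o(N).
\end{equation}
We may replace each empirical law here by its mean given $\cF$. For $\hat\Sigma$ and $\hat M$ this follows from the concavity of $H$. For $\hat M_i$ it costs $o(N)$, since its conditional variance tends to zero by purity and Lemma 2(a,b).

Each of these means is a mixture $\langle p^{\otimes k}\rangle$ of product laws, and
\[
k\langle H(p)\rangle\le H\big(\langle p^{\otimes k}\rangle\big)\le k\langle H(p)\rangle+O(\log k).
\]
The upper bound holds because the type of the sample is a sufficient statistic for $p$. Divide Eq.~\eqref{eq:replica} by $k$, let $N\to\infty$, and then let $k\to\infty$. The deficiency disappears, and we get
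\[
H(\sigma|\cF)\le\sum_v\E\Big[H(p_{v,G_v})-\sum_iH(p_{u_i(v)})\Big]+o(N)
=\cE-\sum_v\E D\Big(p_{v,G_v}\,\Big\|\,Q_v\prod_ip_{u_i(v)}\Big)+o(N).
\]
Both claims follow, the second by Pinsker's inequality.\done

\subsection{Derivation of the entropy inequality (Theorem 2)}

\textit{Step 1: finite labels and positive kernels.} Replace each $a_i$, independently and with a small probability, by a uniform symbol. This preserves the hypotheses. As the probability tends to zero, the right side of Eq.~\eqref{eq:ineq} converges, and $\cD$ is lower semicontinuous. So we may assume that $\pi_z$ and the conditional law $\Pi_Z$ of $(a_0,a)$ are uniformly positive.

Let $Z^n$ keep $c$ and the first $n$ symbols of each label. Let $\pi^n$ be the conditional expectation of $\pi$ given the first $n$ symbols, under the average of the laws of $z_0,\dots,z_K$. Put
\[
\Pi^n=\bigotimes_{i=0}^K\pi^n_{z_i}+\E\Big[\Pi_Z-\bigotimes_{i=0}^K\pi_{z_i}\,\Big|\,Z^n\Big].
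\]
Drop the second term at values of $Z^n$ that have probability zero, or where the sum is not strictly positive. That term sums to zero over $a_0$, and also over $a$. Hence $\Pi^n$ satisfies the hypotheses with $\pi^n$. By martingale convergence, $\Pi^n\to\Pi_Z$ almost surely. Since
\[
I(a_0;Z|c,a)=H(a_0|c,a)-\E H_{\Pi_Z}(a_0|a),
\]
both sides of Eq.~\eqref{eq:ineq} converge.

We may therefore assume that the labels form a coloring $z$, and that $\Pi$ is defined and positive for every possible star. Write $\pi_v=\pi_{z_v}$. For $u\in\cN$, let $Q_{v,u}(a_0|a)$ be the conditional law of $a_0$ under $\Pi_{c(v),z_v,z_u}$. For some $\kappa_0\in(0,1)$ and all $v,u$,
\begin{equation}\label{eq:consistent}
Q_{v,u}\ge\kappa_0,\qquad\sum_aQ_{v,u}(\cdot|a)\prod_i\pi_{u_i}(a_i)=\pi_v .
\end{equation}

\textit{Step 2: blocks.} We have $N\log|\cN|-H(G|z)\le CN$ for a constant $C$. Fix $\delta\in(0,1)$, an integer $M\ge C/\delta^3$, and $n=\lfloor(1-\delta)N/M\rfloor$. Order the neurons, let $B_1,\dots,B_M$ be the first $M$ blocks of $n$ neurons, and put $U_j=B_1\cup\dots\cup B_j$. For $v\in B_j$ define
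\[
P_v=\law(G_v|z,G_{U_{j-1}}),\qquad P_{B_j}=\bigotimes_{v\in B_j}P_v,\qquad
\Theta_j=\E D\big(\law(G_{B_j}|z,G_{U_{j-1}})\,\big\|\,P_{B_j}\big).
\]
We claim that the order can be chosen so that
\begin{equation}\label{eq:blocks}
\sum_{v\in U_M}\E D(P_v\|\unif)=O(N),\qquad\sum_j\Theta_j\le\delta^2N .
\end{equation}
The first bound holds for every order, by the chain rule and subadditivity. For the second, let $d_k$ be the average over all orders of $\log|\cN|-H(G_{v_k}|z,G_{v_1},\dots,G_{v_{k-1}})$. The $d_k$ are nonnegative and nondecreasing, and their sum is at most $CN$. So $d_{Mn+1}\le C/\delta$. The average of $\Theta_j$ is at most $n(d_{jn+1}-d_{(j-1)n+1})$. These bounds sum to at most $nC/\delta\le\delta^2N$, which proves the claim.

\textit{Step 3: planting.} Draw $z$, and given $z$ draw independent colors $\tau_v\sim\pi_v$. We now build $G$, together with an auxiliary wiring $G'$, one block at a time. Let $\cF_j=(z,G_{U_j},G'_{U_j})$, and write $B=B_j$. Given $\cF_{j-1}$ and $\tau$, draw the $G'_v$, $v\in B$, independently with
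\begin{equation}\label{eq:plant}
\Prob(G'_v=u)=P_v(u)\frac{Q_{v,u}(\tau_v|\tau_u)}{q_v(\tau_v)},\qquad q_v=\sum_uP_v(u)Q_{v,u}(\cdot|\tau_u).
\end{equation}
Next, couple $\law(G'_B|\cF_{j-1})$ with the true law of $G_B$ given $(z,G_{U_{j-1}})$, so as to minimize the expected number of neurons where they differ. Draw $G_B$ from this coupling, independently of $\tau$ given $(\cF_{j-1},G'_B)$. After the last block, draw the rest of $G$ from its true conditional law, independently of $\tau$ given $\cF_M$. The pair $(z,G)$ then has its original law.

The law in Eq.~\eqref{eq:plant} has density at most $1/\kappa_0$ with respect to $P_v$. Its relative entropy from the uniform law is therefore $O(1+D(P_v\|\unif))$. By Eq.~\eqref{eq:blocks} and the chain rule, $\df(G'_{U_j})=O(N)$. Define
\[
\cE_j=\sum_{v\in U_j}\E\big[-\log Q_{v,G'_v}(\tau_v|\tau_{G'_v})\big]+\sum_{v\notin U_j}\E[-\log\pi_v(\tau_v)].
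\]
We prove two statements by induction on $j\le M$. Both are clear for $j=0$.
\begin{itemize}
\item[(A$_j$)] $H(\tau|\cF_j)\ge\cE_j-o(N)$.
\item[(B$_j$)] $\tau$ is pure given $\cF_j$, and $\law(\tau_v|\cF_j)\approx\pi_v$.
\end{itemize}

\textit{Step 4: the planting is quiet.} By (B$_{j-1}$), Lemma 2(e,a) and Eq.~\eqref{eq:consistent}, we have $q_v\approx\pi_v$ on $B$. Both laws are bounded below. Put $\Theta'_j=\E D(\law(G'_B|\cF_{j-1})\|P_B)$. Equation~\eqref{eq:plant} gives
\[
I(\tau;G'_B|\cF_{j-1})+\Theta'_j=\sum_{v\in B}\E\log\frac{Q_{v,G'_v}(\tau_v|\tau_{G'_v})}{q_v(\tau_v)}=\cE_{j-1}-\cE_j+o(N).
\]
Since $G_B$ carries no further information on $\tau$, statement (A$_{j-1}$) yields
\[
H(\tau|\cF_j)=H(\tau|\cF_{j-1})-I(\tau;G'_B|\cF_{j-1})\ge\cE_j+\Theta'_j-o(N).
\]
This proves (A$_j$). Lemma 3, applied to $G'_{U_j}$, bounds the same entropy by $\cE_j+o(N)$. Hence
\begin{equation}\label{eq:quiet}
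\Theta'_j=o(N).
\end{equation}

\textit{Step 5: the planted colors stay hidden.} Let $\tau'$ be an independent copy of $\tau$ given $\cF_j$, and put $\sigma=(\tau,\tau')$. Let $Q^{(2)}=Q\otimes Q$ act on pairs of colors, and let $q_v^{(2)}=\sum_uP_v(u)Q^{(2)}_{v,u}(\cdot|\sigma_u)$. For fixed $\cF_{j-1}$ and $\sigma$, the product over $v\in B$ of $Q^{(2)}_{v,G'_v}(\sigma_v|\sigma_{G'_v})/q^{(2)}_v(\sigma_v)$ is a probability density for $G'_B$ with respect to $P_B$. Its expected logarithm is thus at most
\[
\E D\big(\law(G'_B|\cF_{j-1},\sigma)\,\big\|\,P_B\big)=I(\sigma;G'_B|\cF_{j-1})+\Theta'_j .
\]
Also $H(\sigma|\cF_{j-1})\ge2H(\tau|\cF_j)+I(\sigma;G'_B|\cF_{j-1})$. With (A$_j$) and Eq.~\eqref{eq:quiet}, we obtain
\begin{equation}\label{eq:two}
H(\sigma|\cF_{j-1})\ge-\E\Big[\sum_{v\in U_{j-1}}\log Q^{(2)}_{v,G'_v}(\sigma_v|\sigma_{G'_v})+\sum_{v\in B}\log q_v^{(2)}(\sigma_v)+\sum_{v\notin U_j}\log\pi_v^{\otimes2}(\sigma_v)\Big]-o(N).
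\end{equation}

Add to $\cF_{j-1}$ the values of $\sigma$ at a slowly growing number of neurons, as in Lemma 2(c). Call the result $\mathcal H$, and let $p_v=\law(\sigma_v|\mathcal H)$. Then $\sigma$ is pure given $\mathcal H$, and Eq.~\eqref{eq:two} holds with $\mathcal H$ in place of $\cF_{j-1}$. By (B$_{j-1}$) and Lemma 2(d), both marginals of $p_v$ are $\approx\pi_v$.

By Lemma 2(e), we may replace $q_v^{(2)}$ in Eq.~\eqref{eq:two} by the law $\sum_uP_v(u)Q^{(2)}_{v,u}(\bigotimes_ip_{u_i})$, which is determined by $\mathcal H$. Here $Q(p)$ is the image of a law $p$ under a kernel $Q$. We are now in the equality case of Lemma 3, for the wiring $G'_{U_{j-1}}$. It gives $p_v\approx\pi_v^{\otimes2}$ outside $U_j$, and
\begin{equation}\label{eq:pair}
p_v\approx\sum_uP^*_v(u)\,Q^{(2)}_{v,u}\Big(\bigotimes_ip_{u_i}\Big)\quad\text{on }U_j,
\end{equation}
where $P_v^*=\delta_{G'_v}$ on $U_{j-1}$ and $P_v^*=P_v$ on $B$. Each one-coordinate marginal of $|U_j|^{-1}\sum_vP_v^*$ is spread, by Lemma 2(b) and Eq.~\eqref{eq:blocks}. By Lemma 2(a) we may therefore change the $p_v$ by $o(1)$ on average, so that their marginals are exactly $\pi_v$, and keep Eq.~\eqref{eq:pair}.

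Let $\chi_v$ be the maximal correlation of $p_v$. It is Lipschitz in $p_v$, because $\pi_v\ge\kappa_0$. By Eq.~\eqref{eq:consistent} we can write $Q_{v,u}=\kappa_0\pi_v+(1-\kappa_0)Q'$, where the kernel $Q'$ maps $\bigotimes_i\pi_{u_i}$ to $\pi_v$. So $Q_{v,u}$ maps centered functions to centered functions and multiplies their $L^2$ norms by at most $1-\kappa_0$. Witsenhausen's theorem and Eq.~\eqref{eq:pair} give
\[
\chi_v\le(1-\kappa_0)\sum_uP_v^*(u)\max_i\chi_{u_i}+e_v\quad\text{on }U_j,\qquad e_v\approx0,
\]
while $\chi_v\approx0$ outside $U_j$. By Lemma 2(a), if $(\chi_v-x)_+\approx0$ on $[N]$, then $(\chi_v-(1-\kappa_0)x)_+\approx0$ on $[N]$. Starting from $x=1$, we find $\chi_v\approx0$. Hence $p_v\approx\pi_v\otimes\pi_v$.

Now take a uniform $k$-tuple $u$ of neurons and a fixed $k$-tuple $a$ of colors, and write $\pi_u(a)=\prod_i\pi_{u_i}(a_i)$. Then
\[
\E\big[\Prob(\tau_u=a|\cF_j)-\pi_u(a)\big]^2=\E\big[(\mathbf 1\{\tau_u=a\}-\pi_u(a))(\mathbf 1\{\tau'_u=a\}-\pi_u(a))\big].
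\]
Conditioning on $\mathcal H$ shows that the right side tends to zero. This proves (B$_j$) and completes the induction.

\textit{Step 6: counting on the true graph.} By Marton's inequality and Eqs.~\eqref{eq:blocks} and \eqref{eq:quiet}, the expected number of $v\in U_M$ with $G_v\ne G'_v$ is at most
\[
\sum_j\Big(\sqrt{n\Theta_j}+\sqrt{n\Theta'_j}\Big)\le\delta N+o(N).
\]
By (A$_M$), (B$_M$), Lemma 3 and Lemma 2(a,b), we have $\law(\tau_v,\tau_{G'_v}|\cF_M)\approx\Pi_{c(v),z_v,z_{G'_v}}$ on $U_M$. The empirical star law of $z$ on $G$ tends to the law of $Z$. It follows that the mean $\bar L$ of the empirical star law of $\tau$ on $G$ is within $2\delta+o(1)$ of $L$, and that
\[
H(\tau|G)\ge H(\tau|\cF_M)\ge\cE_M-o(N)\ge N\big[H(a_0|a,Z)-O(\delta)\big]-o(N).
\]

Apply Lemma 1 to $\tau$ and $G$, recalling that $\df(G)=o(N)$. By the law of large numbers, $\hat\tau^i\to L^i$ in probability. Conditional entropy is concave and relative entropy is jointly convex, so
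\[
H(\tau|G)\le N\Big[H_{\bar L}(a_0|c,a)-D\big(\bar L_{c,a}\,\big\|\,w\otimes L^1\otimes\cdots\otimes L^K\big)\Big]+o(N).
\]
Let $N\to\infty$ and then $\delta\to0$. We get $H(a_0|a,Z)\le H(a_0|c,a)-\cD(L)$, which is Eq.~\eqref{eq:ineq}.\done

\subsection{The limit of a trajectory}

We turn to Theorem 1. By the Markov property it is enough to take $t_0=0$.

\textit{Two properties of the graph.} Fix $n$ and $\epsilon>0$. For some $\kappa>0$, the following hold with probability tending to one.
\begin{itemize}
\item[(G1)] At most $\epsilon N$ neurons lie on a directed cycle of length at most $n+1$.
\item[(G2)] From every initial state, the empirical star law of the trains on $[0,n]$ is within $\epsilon$ of its mean, except with probability $e^{-\kappa N}$.
\end{itemize}
Property (G1) holds because the expected number of such neurons is bounded. For (G2), the probability that some set of at most $\delta N$ neurons feeds more than $\epsilon' N$ neurons is at most $4^N(C\delta)^{\epsilon'N}$. For each $\epsilon'$, this tends to zero if $\delta$ is small. Iterating, there is $\delta>0$ such that every set of at most $\delta N$ neurons reaches at most $\epsilon N/3$ neurons within $n+1$ steps.

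Each star depends on the noise of at most $d=\sum_{k\le n+1}K^k$ neurons. So at most $\delta N$ neurons reach more than $d/\delta$ stars. Discard the stars that these neurons reach, of which there are at most $\epsilon N/3$. The bounded differences inequality, applied to the remaining stars, gives (G2).

\textit{Reduction to mean laws.} Let $\bar\Delta[t]$ be defined like $\Delta_\ell[t]$, but for the mean of the empirical star law over the noise. It is enough to prove the following.

\stm{Claim}{For each $\epsilon>0$ there is $T_0$ such that, with probability tending to one, every initial state has some $1\le T'\le T_0$ with $\sum_{t<T'}\bar\Delta[t]<\epsilon T'$.}

Indeed, cut time into consecutive intervals, each with the least length $T'$ that the Claim assigns to the state at its start. By (G2) and the strong Markov property, $\Delta_\ell$ has average at most $2\epsilon$ on each interval, except with probability $e^{-\kappa N}$. For $T\ge T_0/\epsilon$, its average on $[0,T)$ is then at most $3\epsilon$, except with probability $Te^{-\kappa N}$. This gives Eq.~\eqref{eq:main}.

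Suppose that the Claim fails for some $\epsilon$. Then for each $n$ we can choose $N=N_n\to\infty$ and a set of graphs of probability at least $e^{-N/n}$ with these properties:
\begin{itemize}
\item each graph comes with an initial state for which $\sum_{t<T'}\bar\Delta[t]\ge\epsilon T'$ for all $T'\le n$;
\item (G1) and (G2) hold with parameters $n$ and $1/n$, and with $e^{-\kappa N}\le1/n$;
\item the mean star laws on $[0,n]$ are within $1/n$ of each other (by the pigeonhole principle).
\end{itemize}
Let $G$ be uniform on this set. Along a subsequence, the empirical star law of the trains tends in probability to a law $\Lambda$ of a star $Z=(c,x,y)$ of one-sided trains. This law is realizable.

Extend one-sided trains to negative times by a fixed symbol, and let $S$ be the time shift. Let $d(L)$ be the distance from $L$ to the solutions of Eq.~\eqref{eq:MF}, on the window $[0,\ell)$. This function is weakly continuous, and
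\begin{equation}\label{eq:bad}
\frac1T\sum_{t<T}d(S^t\Lambda)\ge\epsilon\qquad\text{for all }T .
\end{equation}
We need two properties of $\Lambda$.

\textit{The dependence between inputs is finite.} Compare a neuron with a copy that has the same input and noise and starts at time $0$ in the reference state. Let $e[t]$ be the output of the neuron if the two outputs differ at time $t$, and a blank otherwise. When the noise is independent of the input and of the initial state, $e[t]$ is blank except with probability $\varepsilon_t$. Since $\sum_t\varepsilon_t|\log\varepsilon_t|<\infty$, the \emph{correction} $e=(e[t])_{t\ge0}$ has entropy at most a constant $C_0$.

On the window $[0,n]$, the output $X$ is a function of $c$, $Y$, $\xi$ and $e$. So if $\xi$ is independent of $(O,O',c,Y)$, for any random variables $O,O'$, then on this window
\begin{equation}\label{eq:corr}
I(X;O\,|\,O',c,Y)\le I(e,\xi;O\,|\,O',c,Y)=I(e;O\,|\,O',c,Y,\xi)\le C_0 .
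\end{equation}

Let $\mathbf X$ be the collection of all trains on $[0,n]$. By induction on time, $\mathbf X=\mathbf x$ exactly when each neuron $v$, fed with $x_{G_v}$, emits $x_v$. Given $G$, these events are independent. Call their probabilities $r_v(x_v|x_{G_v})$. Then $H(\mathbf X|G)=\sum_v\E[-\log r_v(X_v|Y_v)]$.

Let $o$ be a uniform neuron. Let $X'$ be the output of a copy of $o$ with the same initial state, the input $Y_o$, and fresh noise. Unless $o$ is on a short cycle, $Y_o$ is independent of $\xi_o$, so $(X',Y_o)$ and $(X_o,Y_o)$ have the same law given $(o,G)$. By (G1),
\[
H(\mathbf X|G)\ge NH(X'|Y_o,o,G)-o(N),
\]
and $(c(o),X',Y_o)$ tends in law to the restriction $\Lambda_{[0,n]}$. Lemma 1, the lower semicontinuity of $\cD$ and Eq.~\eqref{eq:corr} give
\[
\cD(\Lambda_{[0,n]})\le\limsup I(X';o,G\,|\,c(o),Y_o)\le C_0 .
\]
Since $n$ is arbitrary, $\cD(\Lambda)\le C_0$. Let $\lambda$ be the law of $x$ under $\Lambda$. Each $\Lambda^i$ is at most a constant times $\lambda$, so
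\begin{equation}\label{eq:ac}
\Lambda_{c,y}\ll w\otimes\lambda^{\otimes K}.
\end{equation}

\textit{At late times the neuron follows its response.} On the window $[0,k)$, the law $\Psi_c(y,\cdot)$ is within $k\varepsilon_r$ of the output law of a neuron started at time $-r$ in any state. In particular it is weakly continuous in $y$. For continuous $F$, put $\Psi F(c,y)=\int F(c,x,y)\Psi_c(y,dx)$.

Let $F$ depend only on $c$ and the times $[0,k)$. Let $F'$ depend only on $c$ and the times $[0,t-r]$. Suppose both are bounded by one. For a neuron $v$ on no short cycle, condition on $Y_v$ up to time $t+k$ and on its noise before time $t-r$. Its later noise is still fresh. Letting $N\to\infty$, we find
\[
\Big|\E_\Lambda\big[F'\cdot\big(F(c,S^tx,S^ty)-\Psi F(c,S^ty)\big)\big]\Big|\le4k\varepsilon_r .
\]
By density, for every continuous $F$,
\begin{equation}\label{eq:resp}
F(c,S^tx,S^ty)-\Psi F(c,S^ty)\to0\quad\text{weakly* in }L^\infty(\Lambda)\text{ as }t\to\infty .
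\end{equation}

\subsection{Slow variables and the end of the proof of Theorem 1}

Let $\Omega$ be the set of probability kernels $\omega:x\mapsto\omega_x$ from $A^{\mathbb N}$ to $A^{\mathbb Z}$, up to $\lambda$-null sets. We identify it with the set of laws on $A^{\mathbb N}\times A^{\mathbb Z}$ with first marginal $\lambda$, so it is compact and metrizable. Convergence in $\Omega$ means that $x\mapsto\int f\,d\omega_x$ converges weakly* in $L^\infty(\lambda)$ for each continuous $f$. Conditioning on longer and longer cylinders gives a version of $\omega_x$ that is jointly measurable in $(\omega,x)$. The shift acts continuously on $\Omega$, by shifting each law $\omega_x$.

Given $\omega$, we \emph{resample} a star as follows. Draw $Z=(c,x,y)$ from $\Lambda$. Draw independent trains $\tilde y_i\sim\omega_{y_i}$, which is well defined by Eq.~\eqref{eq:ac}. Let $\tilde x$ be the response of a neuron of population $c$ to $\tilde y$, with fresh noise $\xi$. Call $\Lambda^\omega$ the law of $(c,\tilde x,\tilde y)$.

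If $\omega^n\to\omega$ and $F$ is continuous, then
\begin{equation}\label{eq:weak}
\int F(c,\cdot)\,d\bigotimes_i\omega^n_{y_i}\to\int F(c,\cdot)\,d\bigotimes_i\omega_{y_i}\quad\text{weakly* in }L^\infty(\Lambda).
\end{equation}
Indeed, under $w\otimes\lambda^{\otimes K}$, for a product $F$ and a product test function, this is the definition of convergence. It extends by density to all continuous $F$ and all integrable test functions. It then passes to $\Lambda$ by Eq.~\eqref{eq:ac}. In particular, $\omega\mapsto\Lambda^\omega$ is continuous.

Let $\omega^t_x=\delta_{S^tx}$, so that $\omega^{t+1}=S\omega^t$. Suppose that $\omega^t\to\omega$ along a sequence $t\to\infty$. By Eqs.~\eqref{eq:resp} and \eqref{eq:weak}, along this sequence,
\[
F(c,S^tx,S^ty)\to\E[F(c,\tilde x,\tilde y)\,|\,Z]\quad\text{weakly*}.
\]
Taking expectations gives $S^t\Lambda\to\Lambda^\omega$. Taking $F$ to depend on $x$ alone gives
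\begin{equation}\label{eq:slow}
\law(\tilde x\,|\,Z)=\omega_x .
\end{equation}
Thus the neuron and its inputs are resampled by the same kernel. These laws $\omega_x$ are the slow variables of the main text.

Let $\mathbb Q$ be a limit point of $T^{-1}\sum_{t<T}\delta_{\omega^t}$. It is shift invariant, and it is carried by the limit points of the sequence $\omega^t$. By compactness, $d(S^t\Lambda)-d(\Lambda^{\omega^t})\to0$. So Eq.~\eqref{eq:bad} implies
\begin{equation}\label{eq:bad2}
\int d(\Lambda^\omega)\,\mathbb Q(d\omega)\ge\epsilon .
\end{equation}

By Eq.~\eqref{eq:slow}, Theorem 2 applies for $\mathbb Q$-almost every $\omega$. We take for $a_0$ and $a_i$ the restrictions of $\tilde x$ and $\tilde y_i$ to $[0,n]$. Now draw $\omega$ from $\mathbb Q$, independently of $Z$, and put
\[
\mathsf W_t=(c,\,S^t\omega,\,\tilde y[t],\,\xi[t]),\qquad t\in\mathbb Z .
\]
Let $e$ be the correction of $\tilde x$ relative to the copy started at time $0$. It has entropy at most $C_0$, and it is a function of the two-sided sequence $\mathsf W$. Theorem 2 and Eq.~\eqref{eq:corr} give
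\begin{equation}\label{eq:last}
\int\cD\big(\Lambda^\omega_{[0,n]}\big)\,\mathbb Q(d\omega)\le I\big(\tilde x_{[0,n]};Z\,\big|\,\omega,c,\tilde y_{[0,n]}\big)\le I(e;Z\,|\,\mathsf W_0,\dots,\mathsf W_n).
\end{equation}
The right side is a difference of two conditional entropies of $e$. Since $H(e)<\infty$, it tends to $I(e;Z|\mathsf W_0,\mathsf W_1,\dots)$ by martingale convergence.

This limit is zero. Because $\mathbb Q$ is invariant, $\mathsf W$ is stationary given $Z$. By the ergodic theorem, the limit $\nu=\lim_nn^{-1}\sum_{t<n}\delta_{S^t\mathsf W}$ exists almost surely. By the ergodic decomposition, the law of $\mathsf W$ given $(Z,\nu)$ is $\nu$. So $Z$ and $\mathsf W$ are independent given $\nu$. Since $\nu$ is a function of $\mathsf W_0,\mathsf W_1,\dots$, they are also independent given this half of the sequence.

The left side of Eq.~\eqref{eq:last} is nonnegative and nondecreasing in $n$, so it vanishes for every $n$. We have $\Lambda^{S\omega}=S\Lambda^\omega$, and $\mathbb Q$ is invariant. Hence, almost surely, $\cD(\Lambda^\omega)$ vanishes on every finite window. By construction $\tilde x$ is the response to $\tilde y$, so $\Lambda^\omega$ solves Eq.~\eqref{eq:MF}. This contradicts Eq.~\eqref{eq:bad2}, and proves the Claim and Theorem 1.\done

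\section{GGL model}

\subsection{The GGL neuron forgets}

Let $\bar\phi<1$ be the maximum of $\Phi$ on the invariant interval. Run two copies of Eq.~\eqref{eq:GGL} with the same input and noise. At each step where their outputs agree, the distance between the potentials is multiplied by at most $\mu$. Count time $0$ as a disagreement. If the last disagreement was $k$ steps ago, the conditional probability of a new one is at most $q_k=\min(\bar\phi,C\mu^{k-1})$.

Whatever the past, the waiting time $D$ to the next disagreement therefore satisfies
\[
\Prob(D=k)\le q_k,\qquad\Prob(D=\infty)\ge\prod_k(1-q_k)>0 .
\]
For small $\theta>0$ this gives $\E[e^{\theta D};D<\infty]\le q$, with a constant $q<1$. Summing over the successive disagreements,
\[
\sum_te^{\theta t}\,\Prob(X[t]\ne X'[t])\le\frac1{1-q}.
\]
So Eq.~\eqref{eq:forget} holds, in fact with exponential decay.\done

\subsection{Absorbing transition with the rational firing function (Theorem 3)}

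The silent configuration can be reached in one step from any other, so the stationary distribution is unique. In a solution of Eq.~\eqref{eq:MF}, both populations have the same train law, because they follow the same rule. Let $\rho_t$ be its firing probability at time $t\in\mathbb Z$. By Theorem 1 with $\ell=1$, it is enough to bound $\underline\rho=\inf_t\rho_t$ and $\bar\rho=\sup_t\rho_t$ uniformly over all solutions.

Put $\phi_t=f\big((\Gamma I_0+\gamma m_E[t]-\gamma gm_I[t])_+\big)$, and let $\phi^0_t$ be the same quantity with $I_0=0$. Then
\[
X[t+1]=(1-X[t])\,\mathbf 1\{\xi[t]<\phi_t\},\qquad\phi_t^0\le\phi_t\le\phi_t^0+h,\qquad\phi_t^0\le f(\gamma m_E[t])\le\eta m_E[t].
\]
The input trains are independent, and none has two consecutive spikes. Hence
\[
\E\,m_E[t]\,m_E[t-1]=K_E(K_E-1)\rho_t\rho_{t-1}.
\]
Keeping only the cases of no active input and of a single active excitatory input gives $\E\phi_t\ge(1-\rho_t)^K(h+R\rho_t)$. Given the inputs, $X[t]=1$ has probability at most $\phi_{t-1}\le\bar\phi=f(\Gamma I_0+\gamma K_E)$. From $\rho_{t+1}=\E[\phi_t(1-X[t])]$ we obtain
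\begin{align}
\rho_{t+1}&\le h+R\rho_t-c_1\rho_t^2,\qquad c_1=2\eta-f(2\gamma)>0,\label{eq:up}\\
\rho_{t+1}&\ge c_2(h+R\rho_t),\qquad c_2=(1-\bar\phi)^{K+1},\label{eq:low1}\\
\rho_{t+1}&\ge\E\phi_t-\E\phi_t\phi_{t-1}\ge(h+R\rho_t)(1-K\rho_t-h-R\rho_{t-1}).\label{eq:low2}
\end{align}
In Eq.~\eqref{eq:up} we used $\Prob(m_E[t]\ge2)\ge\rho_t^2$. Equation~\eqref{eq:low1} shows that $\underline\rho>0$.

(i) Equation~\eqref{eq:up} gives $\bar\rho\le h/(1-R)$.

(ii) For $h\le1/2$ we may take $c_2$ independent of $h$ and $g$. If $\rho_t\le x_0$, then $\rho_{t-1}\le x_0/c_2$ by Eq.~\eqref{eq:low1}. For small $x_0$ and $h$, Eq.~\eqref{eq:low2} then gives $\rho_{t+1}\ge R'\rho_t$ with $R'=(1+R)/2$. If $\rho_t>x_0$, then $\rho_{t+1}\ge c_2x_0$. So $\underline\rho\ge\min(R'\underline\rho,c_2x_0)$, which forces $\underline\rho\ge c_2x_0$.

(iii) Choose times along which $\rho_{t+1}\to\bar\rho$ and $\rho_t\to x$. By Eq.~\eqref{eq:up}, $x\le\bar\rho\le h+Rx-c_1x^2$. So $x=O(\zeta)$ and $\bar\rho=O(\zeta)$. Equations~\eqref{eq:up} and \eqref{eq:low2} now give $\rho_{t+1}=(h+\rho_t)(1+O(\zeta))$. In particular, $\rho_{t+1}-\rho_t=O(\zeta^2)$.

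We also need $k_t=\Prob(X[t]=X[t-2]=1)$. It satisfies
\[
k_{t+1}\le\E\phi_t\phi_{t-2}\le K_E\eta^2k_t+(h+R\rho_t)(h+R\rho_{t-2}).
\]
Dividing by $\rho_{t+1}$ gives $k_{t+1}/\rho_{t+1}\le(1/K_E+O(\zeta))\,k_t/\rho_t+O(\zeta)$. These ratios are at most one and $K_E\ge2$, so $k_t=O(\zeta\rho_t)$. An input that fires at time $t-1$ fires neither at $t$ nor at $t-2$. Therefore
\[
\E\,m_E[t]\,m_E[t-1]\,m_E[t-2]\le K_E^3\,\rho_{t-1}(k_t+\rho_t\rho_{t-2})=O(\zeta^2\rho_t).
\]
The loss due to the refractory step is then
\begin{align*}
\E[\phi^0_tX[t]]&=\E[\phi_t^0\phi_{t-1}(1-X[t-1])]=\E[\phi_t^0\phi^0_{t-1}]+O(\zeta^2\rho_t)\\
&=K_E(K_E-1)\eta^2\rho_t^2+O(\zeta^2\rho_t).
\end{align*}
For the last equality, note that $\phi^0_t\phi^0_{t-1}=\eta^2m_E[t]m_E[t-1]$ unless three distinct inputs fire in these two steps, one of them at time $t$.

Expanding in the independent inputs at time $t$,
\[
\E\phi_t^0=R\rho_t-b_0\rho_t^2+O(\rho_t^3),\qquad b_0=\binom{K_E}{2}\big[2\eta-f(2\gamma)\big]+K_EK_I\big[\eta-f(\gamma(1-\hat g))\big].
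\]
At $R=1$ we have $\eta=1/K_E$ and $\gamma=1/(K_E-1)$. There the two terms of $b_0$ equal $(K_E-1)/(K_E+1)$ and $(K_E-1)K_I\hat g/(K_E-\hat g)$, and the refractory coefficient equals $(K_E-1)/K_E$. The sum of the three is the constant $b$ of Eq.~\eqref{eq:amp}. Hence
\[
\rho_{t+1}=h_t+\rho_t\big[1+\zeta-b\rho_t+O(\zeta^2)\big],\qquad0\le h_t\le h .
\]

For small $\zeta$, the maps $\rho\mapsto\rho[1+\zeta-b\rho\pm C\zeta^2]$ are increasing on $[0,\bar\rho]$. Taking the infimum over $t$ and using $\underline\rho>0$ gives $b\underline\rho\ge\zeta-C\zeta^2$. Taking the supremum gives $b\bar\rho\le\zeta+C\zeta^2+h/\bar\rho=\zeta+O(\zeta^2)$. This proves Eq.~\eqref{eq:amp}.\done

The one-time equation $\rho=(1-\rho)\E\phi^0$ has refractory coefficient $1$ in place of $(K_E-1)/K_E$. This is the difference $1/K_E$ quoted in the main text.

\end{document}
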